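# An Exact Graph Condition for Global Stability of Minimum-Feedback Transmission Control in Nonbroadcast Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—Hajek's global stability theorem for the control of transmission probabilities on a broadcast channel is extended to networks with many receivers. The mean report of each receiver is any continuous nonincreasing function of the probabilities of its interferers. Each station steers a strictly increasing priority function toward the smallest mean report that it hears. The resulting differential equation is globally stable for all such data if and only if no hidden interferer lies on a directed cycle of the network. Under this condition, convergence holds for arbitrary time-varying gains with infinite integrals, and it holds almost surely for stochastic recursions with unrelated square-summable, nonsummable step sizes. For Lipschitz data and a positive nondegenerate equilibrium, a geometric rate is proved whose exponent is sharp up to logarithmic factors. On a three-station network, every smooth, strictly responsive substitute for the minimum can be made unstable.

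## I. INTRODUCTION

A STATION on a random access channel seldom knows how many competitors it has, so it must learn its transmission probability from feedback. Hajek [6] proposed stochastic approximation strategies for this purpose. Their mean behavior is described by the ordinary differential equation (ODE)

$$\dot f_j=f_j^{\,r}\,[\phi(f)-A_j(f_j)],\qquad 1\le j\le N, \tag{1.1}$$

with reflection at a ceiling $\Delta_j$. (We absorb his constant $\alpha$ into $A_j$.) His Proposition 1 assumes that $\phi$ is smooth, strictly decreasing and positive at the origin, and that the $A_j$ are smooth, strictly increasing and zero at zero. It concludes that a single equilibrium attracts every positive initial vector. The proof follows the spread between the largest and smallest of the numbers $A_j(f_j)$, and it depends on all stations seeing the same signal $\phi$. For nonbroadcast networks, [6] examines only static optimality conditions, proves uniqueness on a ring, and raises the question of a method for general networks.

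Much is known when there is one common signal. Grossberg [5] had proved convergence for a related class of competitive systems, in which the $A_j$ need not be monotone. Tang, Heydaryan and Luo [17] carried the stochastic approximation approach over to general channels with one receiver and homogeneous users.

With several signals, one route to global stability is through a potential function. Cohen and Grossberg [3] obtain it from symmetric interactions. Kelly, Maulloo and Tan [10] obtain it by adding link prices that depend on sums of rates. For random access on general graphs, Kar, Sarkar and Tassiulas [9] and Lee, Chiang and Calderbank [12] optimize utilities by using the product form of collision throughput and exchanging local information.

A second route, the closest to ours, is bottleneck flow control [8], in which a source obeys only its most congested link. Gafni and Bertsekas [4] proved convergence on arbitrary networks for a synchronous iteration with step sizes prescribed by the links. Schemes in which the links maintain the control variables have been analyzed with asynchronous updates [15], with noise [1], and in continuous time [13]. For controllers located at the sources and subject to delay, there are network results that assume fixed bottleneck assignments [19] or are local, with global stability for one link [14]. In the results of this kind known to us, a link responds to the sum of the rates through it, and every source that loads a link hears from it. Neither property is natural in a radio network. The probability of a collision is not a function of total load, and a station can disturb a receiver that it cannot hear.

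We borrow the minimum rule from bottleneck flow control and determine exactly on which networks it preserves Hajek's theorem. An interferer is *hidden* at a receiver if it does not hear that receiver. Global stability holds for all continuous monotone feedback if and only if no hidden interferer lies on a directed cycle (Propositions 1 and 4). No additivity, symmetry, convexity or small-gain condition is needed.

The stations may also adapt at unrelated and varying speeds, as long as each accumulates infinite gain. Such freedom is known for maps that are order preserving or contract a maximum norm [18]. Ours reverse order and may be arbitrarily steep. This strengthens [6] even on the broadcast channel, and it leads to almost sure convergence with unrelated decreasing step sizes (Proposition 2).

The spread used in [6] does not tend to zero in a network. We replace it by a lemma saying that a signal which has risen above the lowest level of its unsettled interferers cannot return to that level. Working upward from the lowest level is traditional in bottleneck flow control, and sorting the states is a familiar device in consensus theory [7].

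Throughout, the set of stations is fixed, the $A_j$ are increasing, and the ODE has no feedback delay. In the last two respects our results do not subsume [5] or [14], [19].

Section II contains the stability theorem and its stochastic counterpart, and Section III gives examples. The rate of convergence is treated in Section IV. Section V shows that the graph condition is necessary and that the minimum cannot be smoothed.

## II. CONTROL IN A NONBROADCAST ENVIRONMENT

There are $N$ stations and finitely many receivers. Let $I_l$ be the set of stations whose transmissions reach receiver $l$. Let $H_j$ be the nonempty set of receivers whose reports station $j$ hears. Form a directed graph with an arc $i\to l$ for each $i\in I_l$ and an arc $l\to j$ for each $l\in H_j$. The arc $i\to l$ is *hidden* if $l\notin H_i$. Our condition on the network is the following.

- H) No hidden arc lies on a directed cycle.

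It holds for every interference pattern if each station hears the receivers that it reaches.

Fix $r\ge1$ and ceilings $0<\Delta_j\le1$. Let $\Omega=\prod_j(0,\Delta_j]$, with closure $\bar\Omega$, and let $|\cdot|$ be the maximum norm. The mean report of receiver $l$ is $\phi_l(f)$, and station $j$ responds to

$$\mu_j(f)=\min_{l\in H_j}\phi_l(f). \tag{2.1}$$

We study the ODE

$$\begin{gathered}\dot f_j=\gamma_j(t)\,f_j^{\,r}\,[\mu_j(f)-A_j(f_j)+d_j(t)]+f_j\,\xi_j(t)+v_j(t),\\ v_j(t)\le0,\qquad v_j(t)(\Delta_j-f_j(t))=0.\end{gathered} \tag{2.2}$$

The gains $\gamma_j\ge0$ are locally integrable. The disturbances $d_j$ and $\xi_j$ will account for estimation error and sampling noise. We take $d_j$ measurable and locally bounded, and $\xi_j$ locally integrable. In the manner of Kushner and Clark [11], their size on an interval $J$ is measured by

$$\eta(J)=\max_j\ \sup_{s,t\in J}\ \max\Big\{|d_j(t)|,\ \Big|\int_s^t\xi_j\Big|\Big\}.$$

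A *trajectory* is a locally absolutely continuous map $f:[0,\infty)\to\Omega$ satisfying (2.2) almost everywhere. Trajectories need not be unique, and our statements concern all of them. We use the following conditions.

- C.1) Each $\phi_l$ is continuous and nonincreasing on $\bar\Omega$ and depends only on the $f_i$ with $i\in I_l$.
- C.2) Each $A_j$ is continuous and strictly increasing on $[0,\Delta_j]$, with $A_j(0)=0$.
- C.3) $\int_0^\infty\gamma_j=\infty$ for each $j$, and $\eta([T,\infty))\to0$ as $T\to\infty$.

Put $b_j=A_j(\Delta_j)$ and $R_j(\theta)=A_j^{-1}(\min\{b_j,\max\{0,\theta\}\})$. The equilibrium condition for the undisturbed ODE in $\Omega$ is

$$f_j=R_j(\mu_j(f)),\qquad 1\le j\le N. \tag{2.3}$$

We allow solutions in $\bar\Omega$, because a hidden interferer can drive another station to silence.

*Proposition 1:* Suppose that C.1, C.2 and H hold. Then (2.3) has exactly one solution $f^*$ in $\bar\Omega$, and it has these properties.

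a) Every trajectory satisfying C.3 converges to $f^*$.

b) For each $\delta>0$ there is a $\delta'>0$, independent of the gains, such that every trajectory with $|f(0)-f^*|\le\delta'$ and $\eta([0,\infty))\le\delta'$ stays within $\delta$ of $f^*$.

c) If there are no hidden arcs and $\phi_l(0)>0$ for all $l$, then $f^*\in\Omega$.

Proposition 1 of [6] follows on taking one receiver, unit gains and no disturbances. We assume C.1, C.2 and H for the rest of this section, and we call the strongly connected components of the graph *classes*.

*Lemma 1:* Every nonempty set $D$ of stations has a nonempty subset $B$ with the following property. If $j\in B$, $l\in H_j$ and $i\in I_l\cap D$, then $i\in B$ and $l\in H_i$.

*Proof:* Among the classes that meet $D$, choose one that cannot be reached from any of the others, and let $B$ be its intersection with $D$. The path $i\to l\to j$ forces $i$ to be in this class. Hence $i$ can be reached from $l$, so the arc $i\to l$ lies on a cycle and is not hidden. ∎

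*Lemma 2:* Equation (2.3) has exactly one solution in $\bar\Omega$.

*Proof:* Brouwer's theorem gives a solution. Suppose that $f$ and $f'$ are solutions which differ precisely on a nonempty set $D$ of coordinates, and take $B$ from Lemma 1. Let $m$ be the least of the numbers $A_i(f_i)$ and $A_i(f_i')$ for $i\in B$. Say $m=A_j(f_j)<A_j(f_j')$, where $j\in B$.

Since $m<b_j$, some $l\in H_j$ has $\phi_l(f)\le m$. Since $A_j(f_j')>m\ge0$, we also have $\phi_l(f')>m$. Each $i\in I_l\cap D$ belongs to $B$ and hears $l$, so

$$A_i(f_i)\le\max\{0,\phi_l(f)\}\le m\le A_i(f_i').$$

Thus $f_i\le f_i'$ for all $i\in I_l$. This gives $\phi_l(f)\ge\phi_l(f')$, a contradiction. ∎

The next lemma contains everything that the proof of Proposition 1 needs to know about a single station.

*Lemma 3:* Let $f$ be a trajectory, $0<c\le\Delta_j$, $s\le t$, and $\eta=\eta([s,t])$.

a) If $\mu_j(f)\le A_j(c)-\eta$ on $[s,t]$, then $f_j(t)\le e^{\eta}\max\{f_j(s),c\}$.

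b) If $\mu_j(f)\ge A_j(c)+\eta$ on $[s,t]$, then $f_j(t)\ge e^{-\eta}\min\{f_j(s),c\}$.

c) Under C.3, with limits taken as time tends to infinity,

$$R_j(\liminf\mu_j(f))\le\liminf f_j\le\limsup f_j\le R_j(\limsup\mu_j(f)).$$

*Proof:* For a), we may assume $f_j(t)>c$. Let $\tau$ be the last time in $[s,t]$ at which $f_j\le c$, or let $\tau=s$ if there is none. On $(\tau,t]$ we have $(\ln f_j)'\le\xi_j$ almost everywhere, and integration gives the claim. Part b) is symmetric, since $v_j=0$ while $f_j<c$.

For c), let $R_j(\limsup\mu_j)<c\le\Delta_j$, so that $A_j(c)>\limsup\mu_j$. There is a $\delta>0$ such that $(\ln f_j)'\le-\delta\gamma_j+\xi_j$ at almost all large times at which $f_j\ge c$. By C.3, $f_j<c$ at arbitrarily late times. Part a) then gives $\limsup f_j\le c$.

Next let $0<c<R_j(\liminf\mu_j)$, so that $A_j(c)<\liminf\mu_j$. By b), $f_j$ is bounded away from zero. Hence, for some $\delta>0$, $(\ln f_j)'\ge\delta\gamma_j+\xi_j$ at almost all large times at which $f_j\le c$. Thus $f_j>c$ at arbitrarily late times, and b) gives $\liminf f_j\ge c$. ∎

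The following lemma takes the place of a Lyapunov function.

*Lemma 4:* Fix a receiver $l$ and a number $m$. Let $f^n$ be trajectories, possibly with different gains and disturbances. Let $J_n=[\sigma_n,t_n]$ be intervals such that the disturbance size of $f^n$ on $J_n$ tends to zero. Suppose that each $i\in I_l$ satisfies one of the following:

(i) $\sup_{J_n}|f_i^n-c_i|\to0$ for some constant $c_i$;

(ii) $l\in H_i$ and $\liminf_n\min_{J_n}A_i(f_i^n)\ge m$.

If $\phi_l(f^n(\sigma_n))\to q$ and $\phi_l(f^n(t_n))\to p$ with $p<q$, then $p>m$.

*Proof:* Suppose that $p\le m$. Pass to a subsequence along which $f^n(t_n)\to z$. Choose $a\in(p,q)$ so close to $p$ that none of the finitely many numbers $A_i(z_i)$ lies in $(p,a]$.

For large $n$ there is a last time $s_n\in J_n$ at which $\phi_l(f^n)=a$, and $\phi_l(f^n)\le a$ on $[s_n,t_n]$. Pass to a further subsequence along which $f^n(s_n)\to w$. Then $\phi_l(w)=a$ and $\phi_l(z)=p$.

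We claim that $z_i\le w_i$ for every $i\in I_l$. In case (i), $z_i=w_i$. In case (ii), either $A_i(z_i)\le p$ or $A_i(z_i)>a$. The first alternative gives $A_i(z_i)\le m\le A_i(w_i)$. Under the second, suppose that $z_i>w_i$, and choose $c\in(w_i,z_i)$ with $A_i(c)>a$. Because $i$ hears $l$, we have $\mu_i(f^n)\le a$ on $[s_n,t_n]$. Lemma 3a) applies for large $n$ and yields $z_i\le c$, which is false.

The claim and C.1 give $p=\phi_l(z)\ge\phi_l(w)=a$, a contradiction. ∎

*Proof of Proposition 1:* Let $f^*$ be the point given by Lemma 2.

a) Let $D$ be the set of stations $i$ for which $f_i(t)$ has no limit, and suppose that it is nonempty. Take $B$ from Lemma 1, and let $j\in B$ attain

$$m=\min_{i\in B}\ \liminf_{t\to\infty}A_i(f_i(t)).$$

Since $f_j$ has no limit, $m<b_j$.

Suppose that $l\in H_j$ and that $\phi_l(f(t))$ has no limit. Choose times $\sigma_n\le t_n$ tending to infinity along which it tends to its upper and lower limits, respectively. With $f^n=f$, the stations in $I_l\setminus D$ satisfy (i) of Lemma 4, and those in $I_l\cap D$ satisfy (ii). Consequently, for every $l\in H_j$,

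$$\phi_l(f(t))\ \text{converges}\qquad\text{or}\qquad\liminf\phi_l(f(t))>m. \tag{2.4}$$

If all these lower limits exceed $m$, then $\liminf\mu_j>m$. Lemma 3c) gives $\liminf A_j(f_j)>m$, contrary to the choice of $j$.

Otherwise some of the lower limits are at most $m$. By (2.4) the corresponding signals converge, and eventually they lie below all the others. Then $\mu_j(f(t))$ converges, and so does $f_j$ by Lemma 3c). This is again a contradiction.

Thus $D$ is empty. By Lemma 3c), the limit of $f(t)$ solves (2.3).

b) If the assertion fails, there are trajectories $f^n$ that all leave a fixed neighborhood of $f^*$, although $f^n(0)\to f^*$ and their disturbance sizes on $[0,\infty)$ tend to zero. Pass to a subsequence such that, for all $i$ and $l$,

$$\inf_tf_i^n(t)\to\underline f_i,\qquad\sup_tf_i^n(t)\to\overline f_i,\qquad\inf_t\phi_l(f^n(t))\to p_l.$$

Then $\underline f_i\le f_i^*\le\overline f_i$ and $p_l\le\phi_l(f^*)$, and the set $D=\{i:\underline f_i<\overline f_i\}$ is nonempty. Take $B$ from Lemma 1, and let $j\in B$ attain $m=\min_{i\in B}A_i(\underline f_i)$. Lemma 4 with $\sigma_n=0$ shows that each $l\in H_j$ has $p_l=\phi_l(f^*)$ or $p_l>m$.

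Suppose that $f_j^*>\underline f_j$. Then $\mu_j(f^*)>m$ by (2.3), so $p_l>m$ for all $l\in H_j$. Choose $c\in(\underline f_j,f_j^*)$ with $A_j(c)$ below all these $p_l$. Lemma 3b) gives $\underline f_j\ge c$, which is false.

Hence $f_j^*=\underline f_j<\overline f_j\le\Delta_j$, and (2.3) provides an $l\in H_j$ with $\phi_l(f^*)\le m$. Each $i\in I_l\cap D$ belongs to $B$ and hears $l$, so $A_i(f_i^*)\le m\le A_i(\underline f_i)$. It follows that $\underline f_i=f_i^*$ for all $i\in I_l$. By C.1,

$$\limsup_n\ \sup_t\phi_l(f^n(t))\le\phi_l(f^*)\le m.$$

Lemma 3a), with any $c\in(f_j^*,\overline f_j)$, now gives $\overline f_j\le c$, a contradiction.

c) If $f_j^*=0$, then $\phi_l(f^*)\le0$ for some $l$. Every $i\in I_l$ hears $l$ and therefore has $f_i^*=0$. But then $\phi_l(f^*)=\phi_l(0)>0$. ∎

Because disturbances are allowed in (2.2), Proposition 1 applies directly to sample paths. Let $(\mathcal F_k)$ be a filtration, let $f(0)\in\Omega$ be given, and consider

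$$f_j(k+1)=\min\{\Delta_j,\ f_j(k)[1+\epsilon_j(k)X_j(k)]\}. \tag{2.5}$$

Here $X_j(k)$ is $\mathcal F_{k+1}$-measurable with $|X_j(k)|\le K$. The step size $\epsilon_j(k)\in[0,1/(2K)]$ is $\mathcal F_k$-measurable.

*Proposition 2:* Suppose that C.1, C.2 and H hold and that

$$\mathsf E[X_j(k)\mid\mathcal F_k]=f_j(k)^{r-1}[\mu_j(f(k))-A_j(f_j(k))+\delta_j(k)]. \tag{2.6}$$

Suppose also that, almost surely and for every $j$, $\delta_j(k)\to0$, $\sum_k\epsilon_j(k)=\infty$ and $\sum_k\epsilon_j(k)^2<\infty$. Then $f(k)\to f^*$ almost surely.

*Proof:* Interpolate by $f_j(k+s)=\min\{\Delta_j,f_j(k)[1+\epsilon_j(k)X_j(k)]^s\}$ for $0\le s\le1$. For $k\le t<k+1$, set

$$\begin{aligned}\gamma_j(t)&=\epsilon_j(k)\,[f_j(k)/f_j(t)]^{r-1},\\ \xi_j(t)&=\ln[1+\epsilon_j(k)X_j(k)]-\epsilon_j(k)\,\mathsf E[X_j(k)\mid\mathcal F_k],\end{aligned}$$

and define $d_j(t)$ so that the bracket in (2.2) equals the bracket in (2.6). Differentiating $\ln f_j$ shows that the interpolated path is a trajectory.

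It remains to check C.3. The gains have infinite integrals, since $\gamma_j(t)\ge(2/3)^{r-1}\epsilon_j(k)$. The steps tend to zero, so uniform continuity of $\mu_j$ and $A_j$ gives $d_j(t)\to0$. Finally, $\xi_j(k)$ differs by at most $K^2\epsilon_j(k)^2$ from a martingale difference whose conditional variance is at most $K^2\epsilon_j(k)^2$. Hence $\sum_k\xi_j(k)$ converges almost surely, and Proposition 1a) applies. ∎

## III. EXAMPLES

*Example 1—Acknowledgment Feedback with Unrelated Step Sizes:* Consider the acknowledgment strategy of [6, Example 2] on a broadcast channel. Put $X_j(k)=0$ if station $j$ is silent in slot $k$, and otherwise put

$$X_j(k)=e\,(1-f_j(k))\,\mathbf 1\{\text{success}\}-1-A_j(f_j(k)).$$

Then (2.6) holds with $r=2$, $\delta_j=0$ and the single signal $\phi(f)=e\prod_i(1-f_i)-1$. By Proposition 2, the strategy converges almost surely when each station chooses its own admissible step sizes. The ratios between the step sizes of different stations may be unbounded, and a station may suspend adaptation for longer and longer periods.

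*Example 2—Monotone Reports in a Network:* Suppose that H holds. For $l\in H_j$, let station $j$ receive in slot $k$ a bounded report $Y_{jl}(k)$ with conditional mean $\phi_l(f(k))$.

Assume that the stations transmit independently, and that the expected report is a nonincreasing function of the set of active stations in $I_l$. Then $\phi_l$ is a nonincreasing polynomial, so it is Lipschitz and satisfies C.1. This covers monotonically weighted idle/success/collision feedback, threshold tests on received power with unequal path losses, and counts of free frequency hops.

The minimum of the reports is a biased estimate of the minimum of their means. Each station therefore averages first, on a faster time scale as in [2]:

$$z_{jl}(k+1)=(1-\beta_k)z_{jl}(k)+\beta_kY_{jl}(k),\qquad\beta_k=(k+1)^{-2/3}.$$

It then uses (2.5) with $X_j(k)=\min_{l\in H_j}z_{jl}(k)-A_j(f_j(k))$. Its step sizes may be any that satisfy the conditions of Proposition 2 and are $o(\beta_k)$.

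To verify (2.6) with $r=1$, put $\zeta_k=z_{jl}(k)-\phi_l(f(k))$ and

$$M_k=\sum_{p\ge k}\beta_p[Y_{jl}(p)-\phi_l(f(p))].$$

The series converges almost surely, so $M_k\to0$. Since $\phi_l$ is Lipschitz,

$$\zeta_{k+1}+M_{k+1}=(1-\beta_k)(\zeta_k+M_k)+o(\beta_k).$$

As $\sum\beta_k=\infty$, it follows that $\zeta_k\to0$. Thus $f(k)\to f^*$ almost surely. No station needs to know the interference graph or the number of its competitors.

*Example 3—One-Bit Feedback on Any Collision Network:* Suppose that each station hears exactly the receivers that it reaches, and sends its packets to one of them. A packet succeeds if no other station reaching that receiver transmits. Each receiver reports $e-1$ after an idle slot and $-1$ otherwise, so that

$$\phi_l(f)=e\prod_{i\in I_l}(1-f_i)-1.$$

Take $\Delta_j=1$ and $A_j(u)=\alpha u$ with $\alpha>0$, and put $n_j=\max_{l\in H_j}|I_l|$.

The strategy of Example 2 converges to $f^*$, which is positive by Proposition 1c). By (2.3), $\phi_l(f^*)\ge\alpha f_j^*>0$ for all $l\in H_j$. Hence $f_j^*<1$, and at equilibrium every transmission succeeds with probability greater than $1/e$.

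Put $u=f_j^*$. Some $l\in H_j$ has $\phi_l(f^*)=\alpha u$, and all $i\in I_l$ then have $f_i^*\le u$. Thus $1+\alpha u\ge e(1-u)^{n_j}$. Taking logarithms gives $(\alpha+n_j)u/(1-u)\ge1$. The equilibrium throughput of station $j$ therefore exceeds

$$\frac1{e\,(n_j+\alpha+1)},$$

however crowded the rest of the network may be.

## IV. RATE OF CONVERGENCE

Since the gains are arbitrary, time must be counted in units during which every station adapts. Suppose that $f^*\in\Omega$, and that the following holds on some box that is a neighborhood of $f^*$ in $\Omega$.

- C.4) Each $A_j$ is continuously differentiable with $f_j^{\,r}A_j'(f_j)\ge\kappa_j>0$, and there are constants $L_{li}\ge0$ such that
$$|\phi_l(f)-\phi_l(f')|\le\sum_{i\in I_l}L_{li}\,|A_i(f_i)-A_i(f_i')|.$$

Let $T_0<T_1<\cdots$ satisfy $\kappa_j\int_{T_n}^{T_{n+1}}\gamma_j\ge\ln2$ for all $j$ and $n$. We call $[T_n,T_{n+1}]$ a *round*. Define

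$$P=\max_l\prod_{i\in I_l}(1+L_{li}).$$

This number involves one receiver at a time, and not the size or diameter of the network.

*Proposition 3:* Suppose that C.1–C.4 and H hold, that $f^*\in\Omega$, and that there are no disturbances. For each trajectory there is a constant $C$ such that

$$\sup_{t\ge T_n}|f(t)-f^*|\le C\exp\Big\{-\frac n{8P\log_2(20P)}\Big\}. \tag{4.1}$$

Conversely, for each $P\in\{8,16,32,\dots\}$ there is a system satisfying these hypotheses with a trajectory for which, for some $c>0$ and all $n$,

$$|f(T_n)-f^*|\ge c\,\Big(1-\frac{\log_2(4P)}P\Big)^{2n}. \tag{4.2}$$

Thus the exponent in (4.1) is optimal to within a factor of order $(\log P)^2$.

*Proof of (4.1):* By Proposition 1 we may confine attention to times at which the trajectory is close to $f^*$. Write $y_i=A_i(f_i)$. Comparison through the coordinatewise maximum of $f$ and $f'$ gives the first of the inequalities

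$$\phi_l(f)-\phi_l(f')\le\sum_{i\in I_l}L_{li}(y_i'-y_i)^+,\qquad\sum_{i\in I_l}L_{li}\le P-1. \tag{4.3}$$

Put two stations in the same *block* if they are in the same class and have the same value of $y^*$. Order the classes so that arcs between classes point forward, and order the blocks within a class by increasing $y^*$.

Fix a block $B$ with level $\theta>0$. Set $x_j=y_j-\theta$ for $j\in B$, and $\psi_l(t)=\phi_l(f(t))-\theta$. Every receiver heard in $B$ has $\phi_l(f^*)\ge\theta$. Call it *active* if equality holds. The others have $\psi_l>0$ at large times.

If $l$ is active and $i\in I_l$ is in the class of $B$, then $i$ hears $l$ by H, and so $y_i^*\le\theta$. Thus every interferer of an active receiver either lies in an earlier block, or lies in $B$ and hears that receiver.

For $j\in B$ we have

$$\dot x_j=g_j(t)\big(\min_{l\in H_j}\psi_l-x_j\big)+A_j'(f_j)v_j,\qquad g_j\ge\kappa_j\gamma_j.$$

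The last term is nonpositive and vanishes when $x_j<0$. This has two consequences.

- U) While $\min_{l\in H_j}\psi_l\le a$, the quantity $(x_j-a)^+$ is nonincreasing and is at least halved in each round.
- L) While $\min_{l\in H_j}\psi_l\ge a$, where $a\le0$, the same is true of $(a-x_j)^+$.

Let $E_n$ be the supremum of $|y_i(t)-y_i^*|$ over $t\ge T_n$ and $i$ in earlier blocks, with $E_n=0$ for the first block. Let $W_n$ be the least $W\ge0$ such that $-W\le x_j(t)\le2PW$ for all $j\in B$ and $t\ge T_n$. With $k=\lceil\log_2(5P)\rceil$, we shall prove that for large $n$

$$W_{n+k+1}\le\Big(1-\frac1{8P}\Big)\max\{W_n,\,8P^2E_n\}. \tag{4.4}$$

Fix any $W$ greater than the maximum on the right.

*Step 1: the upper bound improves.* Let $j\in B$. If $f_j^*=\Delta_j$, then $x_j\le0$. Otherwise $j$ hears an active receiver $l$, and (4.3) gives $\psi_l\le(P-1)W$ after $T_n$. By U), for $t\ge T_{n+k}$,

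$$x_j(t)\le(P-1)W+2^{-k}\,2PW\le PW. \tag{4.5}$$

*Step 2: every active signal rises.* Let $l$ be active, and suppose that $\psi_l\le-W/2$ throughout $[T_n,T_{n+k}]$. By U), each $i\in I_l\cap B$ has

$$x_i(T_{n+k})\le-W/2+2^{-k}(2P+\tfrac12)W\le0.$$

Then (4.3) gives $\psi_l(T_{n+k})\ge-PE_n>-W/2$, a contradiction. So $\psi_l(s)>-W/2$ for some $s\in[T_n,T_{n+k}]$.

*Step 3: it cannot fall all the way back.* Fix $t\ge s$. Put $u_i=x_i(t)+W\ge0$ for $i\in I_l\cap B$, and put $h=\psi_l(t)+W+2PE_n$. We claim that

$$a\le h+\sum_{i:\,u_i\le a}L_{li}u_i\qquad\text{for all }a\le W/2. \tag{4.6}$$

This is clear if $a\le\psi_l(t)+W$. Otherwise let $\tau$ be the last time in $[s,t]$ at which $\psi_l=a-W$, so that $\psi_l\le a-W$ on $[\tau,t]$. If $u_i>a$, then $x_i(t)\le x_i(\tau)$ by U). If $u_i\le a$, then $x_i(t)-x_i(\tau)\le u_i$. Coordinates $y_i$ in earlier blocks change by at most $2E_n$. Applying (4.3) to $f(\tau)$ and $f(t)$ proves (4.6).

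Taking $a=0$ shows that $h\ge0$. Number the stations of $I_l\cap B$ so that $u_1\le\dots\le u_q$, and let $c_p=h+\sum_{i\le p}L_{li}u_i$ for $0\le p\le q$. If $c_p<W/2$, then $p<q$ and $u_{p+1}\le c_p$, since otherwise a number $a$ slightly above $c_p$ would violate (4.6). In that case $c_{p+1}\le(1+L_{l,p+1})c_p$.

There is therefore a first $p$ with $c_p\ge W/2$, and it satisfies $c_p\le Ph$. Hence $h\ge W/(2P)$. Since $2PE_n\le W/(4P)$, we obtain

$$\psi_l(t)\ge-W+W/(4P),\qquad t\ge T_{n+k}.$$

The same bound holds for the inactive receivers heard in $B$. After one more round, L) gives $x_j\ge-W+W/(8P)$ for all $j\in B$. Together with (4.5), this proves (4.4).

Define $\lambda\in(0,1)$ by $\lambda^{k+1}=1-1/(8P)$. By (4.4), $E_n=O(\lambda^n)$ implies $W_n=O(\lambda^n)$. Induction over the blocks now proves (4.1), because $k+1\le\log_2(20P)$ and each $A_j^{-1}$ is Lipschitz near $y_j^*$. ∎

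*Proof of (4.2):* Write $P=2^{q+1}$ with $q\ge2$. Take two receivers with disjoint sets $I_l=\{a_l\}\cup S_l$, each consisting of $q+1$ stations. Station $a_l$ hears only receiver $l$, and the stations of $S_1\cup S_2$ hear both. Let $\Delta_j=1$, $A_j(u)=u$, $x_j=f_j-\frac12$, and

$$\phi_l=\tfrac12+\psi_l,\qquad\psi_l=-\sum_{i\in I_l}x_i.$$

There are no hidden arcs, the equilibrium is $x=0$, and $L_{li}=1$. By Proposition 1b), a trajectory started near $x=0$ stays near it, so the boundary plays no role.

Say that the state is in *position* $(l,W)$ if $\psi_l=-W<0$ and $x_{a_l}>qW/2$. To *run* a set of stations is to give them unit gain and all others zero gain. By Proposition 1, applied to the running stations alone, they approach the unique solution of their own equations (2.3). Starting in position $(1,W)$, consider the limits of the following successive runs.

1. Run $I_2$. In the limit, $x_j=-W$ on $S_2$ and $x_{a_2}=\psi_2=qW/2$.
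2. Run $a_1$. The sum $\psi_1+x_{a_1}$ is conserved and its two terms become equal, so in the limit $\psi_1>(q-2)W/4$.
3. Run the stations of $S_2$ one at a time. Each run halves $\psi_2+W$. Indeed, the running station stops at the new value of $\psi_2$, which is at most $(q-2)W/4$ and hence below $\psi_1$.

The final state is in position $(2,W')$ with $W'=(1-(q+2)/P)W$.

The limit of a run depends continuously on its starting state, and positions are defined by strict inequalities. Sufficiently long finite runs therefore lead to a position $(2,W'')$ with $W''\ge(1-(q+3)/P)W$. Repeat with the receivers exchanged. Every station runs during the two stages, so they form a round if the runs are long enough. Iterating proves (4.2), since $q+3=\log_2(4P)$ and $|\psi_l|\le(q+1)|x|$. ∎

## V. UNIDIRECTIONAL CYCLES AND SMOOTH RULES

We first show that Condition H cannot be weakened on any network, even for smooth data and equal constant gains. The mechanism is the classical instability of an inhibitory loop with high gain. What must be checked is that a single hidden arc on a cycle always allows such a loop to be isolated.

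*Proposition 4:* Suppose that H fails, and let the $A_j$ be any continuously differentiable functions satisfying C.2. There are smooth positive functions $\phi_l$ satisfying C.1, strictly decreasing in each $f_i$ with $i\in I_l$, for which the following holds. The ODE with unit gains and no disturbances has an unstable equilibrium in the interior of $\Omega$, and the initial points attracted to it form a set of measure zero. In particular, no point attracts all trajectories.

*Proof:* Let $i_0\to l_1$ be a hidden arc on a cycle. Take a shortest path

$$l_1\to i_1\to l_2\to\cdots\to l_q\to i_q=i_0.$$

Since the arc is hidden, $q\ge2$. Since the path is shortest, its vertices are distinct, and $i_s$ hears none of $l_1,\dots,l_{s-1}$.

Put $b=\min_jb_j$. Choose distinct numbers $\theta_l\in(0,b)$ with $\theta_{l_1}<\dots<\theta_{l_q}$ and with all the others larger than these. Let $l(j)$ minimize $\theta_l$ over $H_j$, so that $l(i_s)=l_s$. Set $\hat f_j=A_j^{-1}(\theta_{l(j)})$ and

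$$\phi_l(f)=\theta_l-\rho\tanh\Big(\rho^{-1}\sum_{i\in I_l}c_{li}(f_i-\hat f_i)\Big).$$

Here $c_{l_s,i_{s-1}}=K$ for $1\le s\le q$, and all other $c_{li}$ equal one. We take $\rho>0$ so small that the intervals $[\theta_l-\rho,\theta_l+\rho]$ are disjoint and contained in $(0,b)$.

Then $\mu_j=\phi_{l(j)}$ everywhere, and $\hat f$ is an equilibrium. The vector field is continuously differentiable. It points strictly inward at the ceilings, so no reflection occurs.

Let $F_K$ be the Jacobian at $\hat f$. As $K\to\infty$, the matrix $F_K/K$ tends to a matrix whose only nonzero columns are those of $i_1,\dots,i_q$. Its principal submatrix on these indices has entries $-\hat f_{i_s}^{\,r}$ at $(i_s,i_{s-1})$ and zeros elsewhere. The eigenvalues of this submatrix are $-g\omega$, where $g>0$ and $\omega$ ranges over the $q$th roots of unity. As $q\ge2$, one of them has positive real part. The same is therefore true of $F_K$ for large $K$.

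We use the center-stable manifold theorem [16, Theorem III.7] in the following form. If the derivative of a $C^1$ local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one, then the points whose forward orbits stay in a sufficiently small neighborhood lie on a $C^1$ disc of positive codimension.

Apply this to the time-one map. Every trajectory converging to $\hat f$ lies on the disc at some integer time. The time-$n$ maps are local diffeomorphisms on the interior of $\Omega$, so the initial points of these trajectories form a null set. Since $\hat f$ is itself a constant trajectory, no other point can attract all trajectories either. ∎

For example, the unidirectional ring of [6, Section V] violates H if each link hears only its own receiver. It satisfies H if each link also hears the receiver that it disturbs.

In general there is a unique smallest set of feedback arcs whose addition restores H. It consists of the arcs $l\to i$ for which $i\to l$ is hidden and lies on a cycle. Each of them is needed. They suffice because $i$ was already reachable from $l$, so adding them leaves the classes unchanged.

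Finally, one might hope to replace the minimum by a sum as in [10], by an average, or by a smooth approximation to the minimum. Consider three stations and three receivers, with

$$I_1=H_1=\{1,2\},\qquad I_2=H_2=\{1,2,3\},\qquad I_3=H_3=\{2,3\}.$$

This network has no hidden arcs.

*Proposition 5:* On this network, let the $A_j$ be continuously differentiable and satisfy C.2. Replace $\mu_j$ by $M_j((\phi_l)_{l\in H_j})$. Suppose that near some $\theta\in(0,\infty)^3$ each $M_j$ is continuously differentiable, has positive partial derivatives in all its arguments, and takes values in $(0,b_j)$. Then there are affine functions $\phi_l$ satisfying C.1, strictly decreasing in each $f_i$ with $i\in I_l$, for which the ODE with unit gains and no disturbances has an unstable interior equilibrium.

*Proof:* Put $\hat f_j=A_j^{-1}(M_j(\theta))$ and $G=\operatorname{diag}(\hat f_j^{\,r})$. Let $Q_{jl}$ be the derivative of $M_j$ with respect to $\phi_l$ at $\theta$. Then $Q_{13}=Q_{31}=0$, the other entries are positive, and

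$$\det Q=Q_{11}(Q_{22}Q_{33}-Q_{23}Q_{32})-Q_{12}Q_{21}Q_{33}.$$

If $\det Q\ne0$, let $C$ be the identity or the permutation matrix exchanging 1 and 2, whichever makes $\det(GQC)<0$.

If $\det Q=0$, then $Q_{22}Q_{33}-Q_{23}Q_{32}>0$. Let $C_{23}=C_{32}=1$, and let the other entries of $C$ vanish. The first column of $GQC$ is then zero, and its lower right $2\times2$ block has negative determinant.

In both cases $C\ge0$, $C_{13}=C_{31}=0$, and $GQC$ has a negative real eigenvalue. Define

$$\phi_l(f)=\theta_l-\sum_{i\in I_l}(1+KC_{li})(f_i-\hat f_i).$$

The point $\hat f$ is an equilibrium, and its Jacobian satisfies $F_K/K\to-GQC$. For large $K$, the Jacobian has an eigenvalue with positive real part. ∎
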